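# Density Evolution Near Capacity: Quasi-Polynomial Degrees Suffice for Irregular LDPC Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider an LDPC ensemble specified only by its two degree distributions, with no spatial coupling, and decoded by belief propagation (BP) in the limit of large blocklength. Such ensembles were recently shown to approach the capacity of every binary-input symmetric channel. We study how large their degrees have to be. For any fixed such channel that is not an erasure channel, we show that a gap ε to capacity is attained, with vanishing bit error rate, by degrees at most $\exp(O(\ln^{24}(1/\varepsilon)))$. The same bound holds for the number of iterations before the error starts to decay doubly exponentially. The ensemble and the implied constant depend on the channel. The maximum degree must be at least $\varepsilon^{-1+o(1)}$, so the true growth lies between polynomial and quasi-polynomial. The proof is a perturbation theory around a scale-invariant BP fixed point, which we show is unique and non-Gaussian. It matches the two EXIT curves, with no Gaussian approximation, to an accuracy beyond all orders in the perturbation parameter.**

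## I. Introduction

We consider a binary-input memoryless symmetric (BMS) channel of capacity $1-h$, where $0<h<1$, and the standard irregular LDPC ensemble $(\lambda,\rho)$ of [2]. The coefficient of $z^i$ in $\lambda(z)$ is the fraction of edges attached to variable nodes of degree $i+1\ge2$. The polynomial $\rho$ describes the check nodes in the same way, and the edges are matched uniformly at random. The design rate is $R=1-\int_0^1\rho\big/\int_0^1\lambda$.

Let $P(\ell)$ be the bit error rate after $\ell$ iterations of BP, in the limit of large blocklength. The ensemble *succeeds* if $P(\ell)\to0$. We are interested in
$$D(\varepsilon)\triangleq\text{the least maximum degree of a successful ensemble with } R\ge 1-h-\varepsilon .$$

On the erasure channel, $D(\varepsilon)$ is polynomial in $1/\varepsilon$ [3]. On other channels, numerical designs came very close to capacity [4], [5], and spatial coupling reached it by leaving this class of ensembles [6]. Whether $D(\varepsilon)$ is always finite was settled only recently. As reported in [7], a single sequence of uncoupled ensembles succeeds on every BMS channel whose capacity exceeds the design rate. That paper also shows that non-erasure channels require increasingly large and irregular check degrees. We prove a quasi-polynomial upper bound on $D(\varepsilon)$. To our knowledge, no bound of the form $\exp(\varepsilon^{-o(1)})$ was known for any non-erasure channel.

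Our starting point is the work of Yu and Polyanskiy [1]. They expanded a nearly critical BP fixed point on a tree and found it to be asymptotically Gaussian, which supports the approximation used in EXIT charts [8]. A code close to capacity must be nearly critical throughout decoding, by the matching condition of [9]. This suggests finding the critical law for a code and building the code by perturbing around that law.

### A. BP recursion

We describe a symmetric log-likelihood ratio (LLR) of magnitude $L$ by the law of $\theta=\tanh(L/2)\in[0,1]$. Let $\Delta_\theta$ denote a point mass and let $\mu$ be the law of the channel. Erasure channels are those supported on $\{0,1\}$. The check and variable operations are the bilinear extensions of
$$\Delta_\theta\boxplus\Delta_\phi=\Delta_{\theta\phi},\qquad \Delta_\theta\circledast\Delta_\phi=\sum_\pm\frac{1\pm\theta\phi}{2}\,\Delta_{|\theta\pm\phi|/(1\pm\theta\phi)} .$$
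Density evolution is the recursion
$$x_0=\mu,\qquad y_\ell=\rho^{\boxplus}(x_\ell),\qquad x_{\ell+1}=\mu\circledast\lambda^{\circledast}(y_\ell).$$
For $k\ge1$ and $\omega\in\mathbb R$, define
$$m_k(x)=\int\theta^{2k}\,dx,\qquad \hat x(\omega)=\int\frac{\cos\omega L}{\cosh (L/2)}\,dx,\qquad \gamma_k=\frac1{2k(2k-1)\ln2}.$$
Note that $\sum_k\gamma_k=1$. Let $H(x)$ be the integral of the binary entropy of $\frac{1-\theta}2$, so that $H(\mu)=h$. We use the following standard facts; see [2, Ch. 4] and [10, Sec. II–III].

**Proposition 1.** *Let $x,y$ be probability measures on $[0,1]$.*

1. *$m_k(x\boxplus y)=m_k(x)m_k(y)$ and $\widehat{x\circledast y}=\hat x\hat y$.*
2. *$H(x)=1-\sum_k\gamma_km_k(x)$ and $H(x\circledast y)+H(x\boxplus y)=H(x)+H(y)$.*
3. *$m_k(x\circledast y)\ge m_k(x)$ and $\widehat{x\boxplus y}(0)\le\hat x(0)+\hat y(0)$.*
4. *Each $m_k(x_\ell)$ is nondecreasing in $\ell$, and success implies $m_1(x_\ell)\to1$.*
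5. *If all variable degrees are at least $d$, then $P(\ell+1)\le\hat y_\ell(0)^d$.*

### B. Two systems of coordinates

Let $\mathcal M$ be the space of finite signed measures on $[0,1]$ with total mass zero, with the total variation norm $\|\cdot\|_{\rm TV}$. For $u\in\mathcal M$ write
$$u[k]=m_k(u),\qquad u(\omega)=-\hat u(\omega).$$
Let $w(d\omega)=d\omega/\big(\ln2\,(1+4\omega^2)\cosh\pi\omega\big)$.

**Proposition 2.** *We have $H(x)=\int\hat x\,dw$. For $u,v\in\mathcal M$,*
$$\langle u,v\rangle\triangleq\sum_k\gamma_ku[k]v[k]=\int u(\omega)v(\omega)\,dw .\tag{1}$$
*The two sets of coordinates identify the completion $\mathcal H$ of $\mathcal M$ with $\ell^2(\gamma)$ and with the even part of $L^2(w)$.*

*Proof.* The formula $\int_0^\infty\ln(1+z)z^{s-1}dz=\pi/(s\sin\pi s)$ at $s=-\frac12+i\omega$ gives the Fourier transform of $e^{-L/2}\ln(1+e^L)$. The even part of this function is $\ln 2\cdot\cosh(L/2)H(\Delta_\theta)$, so Fourier inversion gives the first claim. By Proposition 1, $-H(u\boxplus v)=H(u\circledast v)$ on $\mathcal M$, which is (1). Both coordinate maps have dense range, by uniqueness of power series and of Fourier transforms. □

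We write $\|\cdot\|$ for the norm of $\mathcal H$. In terms of $\bar x=\Delta_1-x$ and $\bar y=y-\Delta_0$, density evolution reads
$$\bar y_\ell[k]=\rho(1-\bar x_\ell[k]),\qquad \bar x_{\ell+1}(\omega)=\hat\mu(\omega)\,\lambda(1-\bar y_\ell(\omega)).\tag{2}$$
This is the scalar recursion of the erasure channel, with an isometry between its two halves.

Let $\mathcal Y$ be the closure in $\mathcal H$ of the set of elements $n(y-\Delta_0)$, where $n>0$ and $y$ is a probability measure. Let $\mathcal Y_1=\{Y\in\mathcal Y:Y[1]=1\}$.

**Definition 1** (Critical profile). A pair $(X,Y)\in\mathcal H\times\mathcal Y_1$ is a *critical profile* if
$$X(\omega)Y(\omega)=\hat\mu(\omega)\ \text{ for a.e. }\omega,\qquad X[k]\,Y[k]=h\ \text{ for all }k.$$

These are the fixed point equations of (2) with $\lambda(1-z)$ and $\rho(1-z)$ replaced by $1/z$ and $h/z$. They describe an ideal ensemble in which every degree carries the same share of the edges.

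## II. Main Results

Throughout, $\mu$ is a fixed BMS channel that is not an erasure channel. The constants $C,c>0$, and those implied by $O(\cdot)$, may depend on $\mu$.

**Theorem 1.** *There is a constant $C_\mu$ with the following property. For every $\varepsilon\in(0,\frac12)$ there are an integer*
$$D\le\exp\big(C_\mu\ln^{24}(1/\varepsilon)\big)$$
*and an ensemble $(\lambda,\rho)$ of design rate at least $1-h-\varepsilon$, with all degrees in $[3,D]$, such that on the channel $\mu$*
$$P(D+j)\le2^{-2^j}\qquad\text{for all integers }j\ge0 .$$

Thus the number of BP messages per bit needed to reach a given bit error rate is also quasi-polynomial in $1/\varepsilon$.

**Corollary 1.** *As $\varepsilon\to0$,*
$$\varepsilon^{-1+o(1)}\le D(\varepsilon)\le\exp\big(O(\ln^{24}(1/\varepsilon))\big).$$

The lower bound is an easy consequence of Gallager's argument [11], [12]. We include it for comparison and claim no priority for it. The perturbation theory behind Theorem 1 rests on the next result.

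**Theorem 2.** *There is exactly one critical profile $(X_*,Y_*)$. The sequence $X_*[k]$ is positive and nondecreasing, tends to infinity, and is $O(\ln 2k)$. Let $\mathcal V$ be multiplication by $\hat\mu(\omega)/Y_*(\omega)^2$, let $\mathcal C$ be multiplication by $h/X_*[k]^2$, and let $K=\mathcal C\mathcal V$ be the linearized recursion. Then for all $u\in\mathcal H$ and $n\ge0$,*
$$\big\|K^nu-h^{-1}\langle u,X_*\rangle Y_*\big\|\le Ce^{-cn}\|u\| .\tag{3}$$

**Remark 1.** In the ideal ensemble, the total LLR that a variable node of rescaled degree $u$ receives from its checks has transform $e^{-uY_*(\omega)}$. The Gaussian laws $\mathcal N(m,2m)$ correspond to $Y(\omega)=\frac12(1+4\omega^2)$, for which $Y[k]=0$ when $k\ge2$. Since $Y_*[k]\ge c/\ln2k$, the critical law here is not Gaussian, unlike the one in [1].

**Remark 2.** The plan is as follows. The ideal ensemble has the same number of nodes at every scale of degree. Cutting it off sharply at degree $D$ disturbs a fraction of order $1/\ln D$ of the nodes, which leads to exponential degrees. We instead taper the variable side slowly, at rate $\eta$ per unit of log-degree, and solve for a check side that matches it with error $\exp(-c\eta^{-1/23})$. Accuracy of this kind is familiar from averaging in analytic systems [13].

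The difficulty is that the recursion is analytic in total variation, while its linearization can be inverted only in $\mathcal H$. Lemma 4 connects the two norms.

## III. Proof of the Degree Bound

We prove Theorem 2 first. Put $e_\theta=\Delta_\theta-\Delta_0$. Then $e_\theta[k]=\theta^{2k}$, and all coordinates of $e_1$ equal $1$.

### A. The critical profile

Since $1/\cosh(L/2)=\sqrt{1-\theta^2}$ and $\cosh(L/2)-1\ge L^2/8$, we have $\theta^2/2\le e_\theta(\omega)\le(1+4\omega^2)\theta^2$. Hence every $Y\in\mathcal Y_1$ satisfies
$$0\le Y[k]\le1,\qquad \tfrac12\le Y(\omega)\le1+4\omega^2.\tag{4}$$
In particular, the convex set $\mathcal Y_1$ is compact.

**Lemma 1.** *Let $Y\in\mathcal Y_1$ and define $X\in\mathcal H$ by $X(\omega)=\hat\mu(\omega)/Y(\omega)$.*

*(a) There is a positive measure $U$ on $[0,1)$ with $\hat U(\omega)=1/Y(\omega)$ and $U\{L\le l\}\le el$ for $l\ge2$.*

*(b) Let $\xi$ be the restriction of $\mu\circledast U$ to $[0,1)$. Then $X[k]=\int(1-\theta^{2k})\,d\xi$ and $0<X[k]\le C\ln2k$.*

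*(c) Let $\Theta_v$ be the product of the points of a Poisson process of intensity $v\xi$. Let $\nu=h\int_0^\infty\mathbb P[\Theta_v\in\cdot\,]\,dv$, restricted to $(0,1]$. Then $\int e_\theta\,d\nu$ lies in $\mathcal Y$ and has coordinates $h/X[k]$.*

*Proof.* (a) First let $Y=n(y-\Delta_0)$. Take $U=n^{-1}\sum_{i\ge0}y^{\circledast i}$, restricted to $[0,1)$. Let $S$ be the signed LLR described by $y$. The function $s\mapsto\mathbb E[e^{-sS}]$ is convex, and at $s=\frac12$ it equals $\hat y(0)\le1-\frac1{2n}$. It is therefore at most $1-s/n$ on $(0,\frac12]$. Summing a geometric series gives $e^{-sl}U\{L\le l\}\le1/s$, and we take $s=1/l$.

For general $Y$, take a vague subsequential limit. The linear growth bound makes $1/\cosh(L/2)$ uniformly integrable, so the transforms converge.

(b) Comparing $\omega$-coordinates gives $X=\int(e_1-e_\theta)\,d\xi$. The integral converges because $\|e_1-e_\theta\|\le1/\cosh(L/2)$. Since $\xi\ne0$, we have $X[k]>0$. By Proposition 1(3),
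$$X[k]\le\int(1-\theta^{2k})\,dU\le\int\min\{1,4ke^{-L}\}\,dU\le C\ln 2k .$$

(c) This follows from $\mathbb E[\Theta_v^{2k}]=e^{-vX[k]}$ and $\|e_\theta\|\le\theta^2$. □

**Lemma 2.** *A critical profile exists. For any critical profile, $X[k]\to\infty$. Its measure $\nu$ charges every interval $(0,s)$, and for all large $\Lambda$,*
$$\nu[1-e^{-\Lambda},1]\ge c/\Lambda.\tag{5}$$

*Proof.* By Lemma 1, the map $Y\mapsto(X[1]/X[k])_{k\ge1}$ sends $\mathcal Y_1$ to itself. It is continuous by (4) and dominated convergence. Schauder's theorem gives a fixed point, at which $X[k]Y[k]$ does not depend on $k$. By (1), the common value is $\langle X,Y\rangle=\int\hat\mu\,dw=h$.

Now take any critical profile, so that $Y=\int e_\theta\,d\nu$. Both $Y(\omega)$ and $\hat U(\omega)$ extend holomorphically to $|\Im\omega|<\frac12$, and their product is $1$. As $\omega\to i/2$ along the imaginary axis, they tend to $\nu\{1\}$ and $U[0,1)$ respectively. If $\nu\{1\}>0$, then
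$$h=\lim_kX[k]Y[k]=\mu[0,1)\cdot U[0,1)\cdot\nu\{1\}=\mu[0,1).$$
This forces $\mu$ to be an erasure channel. Hence $Y[k]\to0$ and $X[k]\to\infty$.

It follows that $\xi$ has infinite mass, while $\xi\{0\}\le X[1]$. So $\xi$ charges $(0,1)$, and $\Theta_v\in(0,s)$ with positive probability. Finally,
$$c/\ln2k\le Y[k]\le\nu[\theta,1]+\theta^{2k-2}.$$
Taking $\theta=1-e^{-\Lambda}$ and $k=\lceil e^{2\Lambda}\rceil$ gives (5). □

The next lemma is an infinitesimal form of the fact that BP preserves degradation. Degradation also drives the uniqueness proof for trees in [14].

To $f\in\mathcal H$ we associate the even function
$$F_f(\theta)=\langle f,e_\theta\rangle=\sum_k\gamma_kf[k]\theta^{2k}.$$
By Cauchy–Schwarz,
$$|F_f|\le\|f\|\ \text{ on the complex unit disc},\qquad |F_f''(s)|\le C\|f\|(1-s)^{-3/2}\ \text{ on }[0,1).\tag{6}$$
For a critical profile, put $p_\nu(s)=\int(\theta-s)_+\,d\nu(\theta)$. Then $\langle f,Y\rangle=\int_0^1F_f''p_\nu$. Also $\int_0^1 p_\nu=\frac12$, and $p_\nu(s)\le4(1-s)$ for $s\ge\frac12$. Thus $\int|F_f''|p_\nu<\infty$. By (5), $p_\nu>0$ on $[0,1)$.

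**Lemma 3.** *Let $(X,Y)$ and $(X',Y')$ be critical profiles. Let $\mathcal V$ and $\mathcal C$ be multiplication by $\hat\mu(\omega)/(Y(\omega)Y'(\omega))$ and $h/(X[k]X'[k])$, and let $K=\mathcal C\mathcal V$. There is a positive kernel $T$ on $[0,1)$ such that*
$$F''_{K^*f}=TF''_f\qquad\text{for all }f\in\mathcal H.$$
*It preserves the measure $p_\nu(s)\,ds$, and every $T(\theta,\cdot)$ charges every neighborhood of $0$.*

*Proof.* Both multipliers are bounded and self-adjoint, so $K^*=\mathcal V\mathcal C$. Put $W=h^{-1}\nu\boxplus\nu'$, and let $Z$ be the restriction of $\mu\circledast U\circledast U'$ to $[0,1)$. Then
$$\mathcal Ce_\theta=\int e_{\theta\phi}\,W(d\phi),\qquad \mathcal Ve_\theta=\int(\Delta_\theta\circledast\Delta_\phi-\Delta_\phi)\,Z(d\phi).$$
Pairing with $f$ and differentiating twice gives
$$F''_{\mathcal Cf}(\theta)=\int\phi^2F_f''(\theta\phi)\,W(d\phi),$$
$$F''_{\mathcal Vf}(\theta)=\int\sum_\pm\frac{(1-\phi^2)^2}{2(1\pm\theta\phi)^3}\,F_f''\Big(\frac{|\theta\pm\phi|}{1\pm\theta\phi}\Big)Z(d\phi).$$
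The differentiation is justified by (6), because $\int\phi^2\,dW$ and $\int\sqrt{1-\phi^2}\,dZ$ are finite. Let $T$ be the composition of these two kernels. It charges every neighborhood of $0$ because $W$ does, by Lemma 2.

By Definition 1, $\mathcal VY=X'$ and $\mathcal CX'=Y$, and the same holds with the two profiles exchanged. Hence
$$KY=Y,\qquad KY'=Y',\qquad K^*X=X.\tag{7}$$
The first identity gives $\int(TF_f'')p_\nu=\int F_f''p_\nu$. So $p_\nu\,ds$ and its image under $T$ are positive measures on $[0,1)$ with the same even moments, and they coincide. □

*Proof of Theorem 2.* Use the notation of Lemma 3. Let $K^*f=zf$, with $f\neq0$, $z$ real and $|z|\ge1$. Put $\varphi=F_f''$. Integrating $z^2|\varphi|\le T^2|\varphi|$ against $p_\nu$ shows that $z^2=1$.

Next let $f$ be any fixed vector of $K^{*2}$, and again put $\varphi=F_f''$. The same integration gives $|T^2\varphi|=T^2|\varphi|$ a.e. Suppose that $\varphi(0)>0$. Then $T^2\varphi_+>0$ everywhere, so $T^2\varphi_-=0$ a.e., and therefore $\varphi\ge0$. For general $f$, subtract a multiple of $X$ so that $\varphi(0)=0$. Applying the previous observation to $aX\pm f$ and letting $a\downarrow0$ gives $f=0$. Thus $K^{*2}$ fixes only the multiples of $X$.

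By Lemma 2, $\mathcal C$ is compact, so $S=\mathcal C^{1/2}\mathcal V\mathcal C^{1/2}$ is compact and self-adjoint. For each nonzero eigenvalue, the map $\mathcal V\mathcal C^{1/2}$ embeds the eigenspace of $S$ in that of $K^*$. Hence $1$ is a simple eigenvalue of $S$, with eigenvector $\mathcal C^{1/2}X$, and the rest of the spectrum lies in a compact subset of $(-1,1)$.

Consequently $K^n=\mathcal C^{1/2}S^{n-1}\mathcal C^{1/2}\mathcal V$ converges geometrically to an operator of rank one. By (7), its range contains both $Y$ and $Y'$. So $Y=Y'$, and then $X=X'$. The identity $K^*X=X$ identifies the limit as in (3). The remaining claims are in Lemmas 1 and 2. □

### B. An approximate inverse in total variation

From now on $\Lambda$ is a large parameter, and $o(1)$ refers to $\Lambda\to\infty$. We allow complex measures where needed.

The space $\mathcal M$ is a Banach algebra under pointwise multiplication of $k$-coordinates, which is $\boxplus$. It is also one under pointwise multiplication of $\omega$-coordinates, which is $-\circledast$. Both algebras have unit $e_1$. Every coordinate of $u$, and hence $\|u\|$, is bounded by $\|u\|_{\rm TV}$.

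For $u,v\ge0$, each of
$$\hat\mu(\omega),\qquad e^{-uY_*(\omega)},\qquad e^{-vX_*[k]}\tag{8}$$
defines an element of $\mathcal M$ of norm at most $2$. The first is $\Delta_1-\mu$. The third is the law of $\Theta_v$ minus $\Delta_0$. For the second, when $Y=n(y-\Delta_0)$ the function $e^{-uY(\omega)}$ is the transform of a Poisson mixture of the laws $y^{\circledast i}$, and we pass to a weak limit. Integrals of these elements over $u$ or $v$ are understood as mixtures of measures. For example,
$$Y_\Lambda[k]\triangleq h\int_0^\Lambda e^{-vX_*[k]}\,dv$$
satisfies $\|Y_\Lambda\|_{\rm TV}\le2\Lambda$ and $\|Y_\Lambda-Y_*\|\le Ce^{-c\Lambda}$.

**Lemma 4.** *There is a linear map $\mathcal R:\mathcal M\to\mathcal M\times\mathbb C$ of norm at most $C\Lambda^5$, taking real inputs to real outputs, such that $(q,g)=\mathcal Ru$ satisfies $q[1]=0$ and*
$$\|q-Kq-gY_*-u\|\le Ce^{-c\Lambda}\|u\|_{\rm TV}.$$

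*Proof.* Let $n_0=\lceil\Lambda\rceil$. Fix a real $f\in\mathcal H$, write $F=F_f$, and let $\|F\|_\infty$ be its supremum norm on $[-1,1]$.

Fix $s\in[0,1)$. By (6), the function $z\mapsto F(s+(1-s)z)$ is within $2^{-n_0}\|f\|$ of its Taylor polynomial of degree $n_0$ on $|z|\le\frac12$. Applying Bernstein's inequality twice to this polynomial, inside $[-\frac12,\frac12]$, gives
$$|F''(s)|\le C\Lambda^2(1-s)^{-2}\big(\|F\|_\infty+2^{-\Lambda}\|f\|\big).$$
We use this for $s\le1-e^{-\Lambda}$ and use (6) for larger $s$. The result is
$$\int_0^1|F''|\,p_\nu\le C\Lambda^3\|F\|_\infty+Ce^{-c\Lambda}\|f\|.$$

Now let $\theta\le1-e^{-\Lambda}$. By (5), $(\theta-s)_+\le C\Lambda\,p_\nu(s)$. Since $T$ is positive and preserves $p_\nu\,ds$, for every $n$ we obtain
$$|\langle f,K^ne_\theta\rangle|=\Big|\int_0^1(\theta-s)_+\,T^nF''(s)\,ds\Big|\le C\Lambda^4\|F\|_\infty+Ce^{-c\Lambda}\|f\|.$$
The right side is the support function of a closed convex subset of $\mathcal H$. That subset is the sum of the compact set $\{\int e_\phi\,d\sigma(\phi):\|\sigma\|_{\rm TV}\le C\Lambda^4\}$ and a ball of radius $Ce^{-c\Lambda}$. By Hahn–Banach, $K^ne_\theta$ is within $Ce^{-c\Lambda}$, in $\mathcal H$, of an element of $\mathcal M$ with total variation at most $C\Lambda^4$.

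Put $q=\sum_{n<n_0}K^ne_\theta$ and $g=-\langle e_\theta,X_*\rangle/h$. By (3),
$$q-Kq-gY_*=e_\theta+O(e^{-c\Lambda}).$$
Subtracting $q[1]Y_*$ from $q$ does not affect this equation, and $q[1]=O(\Lambda)$. Now replace each $K^ne_\theta$ by its approximation in $\mathcal M$, and replace $Y_*$ in $q$ by $Y_\Lambda$. Restore $q[1]=0$ with an exponentially small multiple of $e_1$. This gives a real pair $(q_\theta,g_\theta)$ of norm at most $C\Lambda^5$ that solves the problem for $u=e_\theta$.

A general $u\in\mathcal M$ equals $\int e_\theta\,du(\theta)$, and
$$\|e_\theta-e_{\theta'}\|^2\le\sum_k\gamma_k\min\{1,2k|\theta-\theta'|\}^2\le C|\theta-\theta'|.$$
Round each $\theta\in[0,1]$ to a point $\theta'$ of a finite grid in $[0,1-e^{-\Lambda}]$, with $|\theta-\theta'|\le e^{-\Lambda}$. Then $\mathcal Ru=\int(q_{\theta'},g_{\theta'})\,du(\theta)$ has the required properties. □

### C. Matching beyond all orders

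Set
$$\eta=\Lambda^{-23},\qquad A(t)=1/\cosh(t/2).$$
The function $A$ is the taper on the variable side. A position $t$ on that side is paired with the position
$$\tau=t+\eta\ln A(t)\tag{9}$$
on the check side. On $|\Im t|\le2$ we have $|A'/A|\le1$. By the contraction principle, (9) defines a holomorphic function $t=t(\tau)$ on the strip $\Sigma=\{|\Im\tau|<1\}$, with $|\Im t|\le2$ and $|t'|\le2$. It maps $\mathbb R$ increasingly onto $\mathbb R$.

Given a taper $B$ on the check side, the local weights at $\tau$ are
$$\alpha(u)=\frac{A(t+\eta\ln u)}{A(t)},\qquad\beta(v)=\frac{B(\tau-\eta\ln v)}{hA(t)}.$$
Write $\tilde\alpha(z)=\int_0^\infty\alpha(u)e^{-uz}du$, and define $\tilde\beta$ in the same way. When $\alpha=\beta=1$, both equal $1/z$.

**Lemma 5.** *There is $c_0\in(0,\frac1{10}]$ such that the following holds for all large $\Lambda$, with $\zeta=e^{-c_0\Lambda}$. There is a function $B>0$ on $\mathbb R$ with $|B'/B|\le3$, with $B(\tau)=(1+o(1))hA(t)$ uniformly, and with*
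$$\Big|\int B-h\int A\Big|\le\zeta.\tag{10}$$
*For every real $\tau$ there are real $p,q\in\mathcal M$, with $q[1]=0$ and with total variations $o(1)$ uniformly in $\tau$, such that $X^\circ=X_*+p$ and $Y^\circ=Y_*+q$ satisfy*
$$\big\|X^\circ-\hat\mu\,\tilde\alpha(Y^\circ(\cdot))\big\|\le\zeta,\qquad\big\|Y^\circ-h\tilde\beta(X^\circ[\cdot])\big\|\le\zeta.\tag{11}$$

*Proof.* For $g$ bounded and holomorphic on $\Sigma$, put
$$Qg(\tau)=\int_{\mathbb R}g(\tau+s)\frac{\sin\Lambda s}{\pi s}e^{-s^2}ds.$$
Bounding the kernel and its derivative in $L^1$ gives, on $\Sigma$,
$$|Qg|\le C\Lambda\|g\|_\infty,\qquad|(Qg)'|\le C\Lambda^2\|g\|_\infty.\tag{12}$$
For real $\tau$, split the sine into exponentials and move the contours to $\Im s=\pm\frac12$. The residue at $0$ gives
$$|Qg(\tau)-g(\tau)|\le Ce^{-\Lambda/2}\|g\|_\infty.\tag{13}$$

We look for $B(\tau)=hA(t(\tau))(1+Qg(\tau))$. The unknown is a holomorphic map $(q,g):\Sigma\to\mathcal M\times\mathbb C$ that is real on $\mathbb R$ and has supremum norm at most $\kappa=\Lambda^{-13}$. These maps form a complete metric space.

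*Step 1: the nonlinear terms.* For each $\tau\in\Sigma$, use (8) to define two elements of $\mathcal M$:
$$p(\omega)=\hat\mu(\omega)\int_0^\Lambda\big(\alpha(u)e^{-uq(\omega)}-1\big)e^{-uY_*(\omega)}du,$$
$$q^+[k]=h\int_0^\Lambda\big(\beta(v)e^{-vp[k]}-1\big)e^{-vX_*[k]}dv.$$
Both are holomorphic in $\tau$. Let $\mathcal V_\Lambda$ and $\mathcal C_\Lambda$ be multiplication by $\hat\mu\int_0^\Lambda ue^{-uY_*(\omega)}du$ and $h\int_0^\Lambda ve^{-vX_*[k]}dv$. They have norm $O(\Lambda^2)$ on $\mathcal M$. As operators on $\mathcal H$, they are within $Ce^{-c\Lambda}$ of $\mathcal V$ and $\mathcal C$. In the rest of this step, all norms of measures are total variations.

We have $p=-\mathcal V_\Lambda q+p_1$, where
$$p_1=\hat\mu\int_0^\Lambda\big[(\alpha-1)e^{-uq}+(e^{-uq}-1+uq)\big]e^{-uY_*}du.$$
Since $|\ln\alpha(u)|\le\eta|\ln u|$, we have $\int_0^\Lambda|\alpha-1|\le C\eta\Lambda^2$. So $p_1$ has norm $O(\eta\Lambda^2)$ at $q=0$, and its Lipschitz constant is $O(\Lambda^3\kappa)$. It follows that $p$ has norm $O(\Lambda^2\kappa)$ and Lipschitz constant $O(\Lambda^2)$.

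Similarly, with $G=Qg(\tau)$, we have $q^+=-\mathcal C_\Lambda p+GY_\Lambda+q_1$, where
$$q_1=h\int_0^\Lambda\big[(\beta-1-G)e^{-vp}+G(e^{-vp}-1)+(e^{-vp}-1+vp)\big]e^{-vX_*}dv.$$
The function $\beta-1-G\in L^1(0,\Lambda)$ is affine in $g$. Its value at $g=0$ has norm $O(\eta\Lambda^2)$, and by (12) its linear part has norm $O(\eta\Lambda^4)$. Hence $q_1$, as a function of $(p,g)$ in the ranges above, has norm $O(\eta\Lambda^2)$ at the origin and Lipschitz constant $O(\Lambda^5\kappa)$.

Combining the two expansions,
$$q^+=\mathcal C_\Lambda\mathcal V_\Lambda q+GY_\Lambda+\mathcal N(q,g),\qquad\mathcal N=q_1-\mathcal C_\Lambda p_1.\tag{14}$$
Here $\mathcal N(0,0)$ has norm $O(\eta\Lambda^4)$, and $\mathcal N$ has Lipschitz constant $O(\Lambda^7\kappa)$.

*Step 2: contraction.* By Lemma 4, the map $(q,g)\mapsto\mathcal R\mathcal N(q,g)$ has Lipschitz constant $O(\Lambda^{12}\kappa)=O(1/\Lambda)$. Its value at the origin has norm $O(\eta\Lambda^9)=O(\kappa/\Lambda)$. So it has a fixed point in our space. The stated pointwise properties of $B$ follow from (12).

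For real $\tau$, equations (13) and (14) and Lemma 4 give, in $\mathcal H$,
$$q^+=Kq+gY_*+\mathcal N+O(e^{-c\Lambda})=q+O(e^{-c\Lambda}).$$
We have $Y^\circ(\omega)\ge\frac14$ and $X^\circ[k]\ge X_*[1]/2$. So extending the integrals that define $p$ and $q^+$ to infinity changes every coordinate by $O(e^{-c\Lambda})$. The extended integrals equal $\hat\mu\tilde\alpha(Y^\circ)-X_*$ and $h\tilde\beta(X^\circ)-Y_*$. Thus both residuals in (11) are $O(e^{-c\Lambda})$.

*Step 3: the area.* We show that the Bethe potential (cf. [9], [10]) is almost constant along this curve of approximate fixed points. Put
$$a(z)=\int_0^\infty A(\eta\ln u)e^{-uz}\frac{du}u,\qquad b(z)=\int_0^\infty B(-\eta\ln v)e^{-vz}\frac{dv}v.$$
Let $\mathbf y=e^{-t/\eta}Y^\circ$ and $\mathbf x=e^{\tau/\eta}X^\circ$, and define
$$\Phi(\tau)=\int\hat\mu(\omega)\,a(\mathbf y(\omega))\,dw+\sum_k\gamma_k\,b(\mathbf x[k])+\langle\mathbf x,\mathbf y\rangle.$$
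By (9), $e^{(\tau-t)/\eta}=A(t)$. With a dot denoting $d/d\tau$, differentiation gives
$$\frac{\dot\Phi}{A(t)}=\Big\langle X^\circ-\hat\mu\tilde\alpha(Y^\circ),\ \dot q-\frac{\dot t}{\eta}Y^\circ\Big\rangle+\Big\langle Y^\circ-h\tilde\beta(X^\circ),\ \dot p+\frac1\eta X^\circ\Big\rangle.$$
Cauchy's estimate bounds $\dot p$ and $\dot q$ in total variation. So $\dot\Phi=O(\eta^{-1}e^{-c\Lambda}A(t))$.

The term $\langle\mathbf x,\mathbf y\rangle=A(t)\langle X^\circ,Y^\circ\rangle$ vanishes as $\tau\to\pm\infty$. By dominated convergence,
$$\Phi(-\infty)=b(0)=\eta^{-1}\int B,\qquad\Phi(+\infty)=h\,a(0)=\eta^{-1}h\int A.$$
Hence $\int B-h\int A=O(e^{-c\Lambda})$. Taking $c_0$ small enough proves (10) and (11). □

### D. The ensemble

Let $M=\lceil e^{\Lambda/\eta}\rceil$ and $N=\lceil M^4/\sqrt\zeta\,\rceil\le M^5$. Define
$$M^4\lambda(z)=\sum_{i=M}^{M^3}A\Big(\eta\ln\frac i{M^2}\Big)z^i+a_0\sum_{i=M}^{M^6}z^i,$$
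$$M^4\rho(z)=\sum_{j=M}^{M^3}B\Big(-\eta\ln\frac j{M^2}\Big)z^j+b_0\sum_{j=2}^{N}z^j.$$
The constants $a_0,b_0$ are determined by $\lambda(1)=\rho(1)=1$. Thus $0<a_0\le2M^{-2}$ and $b_0=(1+o(1))\sqrt\zeta$. The last sum supplies a small surplus of checks at every scale.

Comparing sums with integrals gives
$$\eta M^4\int_0^1\lambda\ge\int A-O(e^{-\Lambda/2}),\qquad\eta M^4\int_0^1\rho\le\int B+O(\Lambda\sqrt\zeta).$$
Since $\int A=2\pi$, (10) yields
$$R\ge1-h-O(\Lambda\sqrt\zeta).\tag{15}$$

**Lemma 6.** *Let $\Lambda$ be large, and let $x$ be a probability measure with $m_1(\mu)\le m_1(x)\le1-1/N$. Put $y=\rho^\boxplus(x)$ and $x^+=\mu\circledast\lambda^\circledast(y)$. Then $\|x-x^+\|\ge M^{-5}$.*

*Proof.* Suppose that this fails along a sequence $\Lambda\to\infty$. We pass to subsequences freely. Define
$$I=\frac1{m_1(y)},\qquad t=\eta\ln\frac I{M^2},\qquad J=\frac{M^4}{IA(t)},\qquad Y=I\bar y\in\mathcal Y_1,\qquad X=J\bar x.$$
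The position paired with $t$ by (9) is $\tau=-\eta\ln(J/M^2)$. So the tapered coefficients of $M^4\lambda$ and $M^4\rho$ are $A(t)\alpha(i/I)$ and $hA(t)\beta(j/J)$. By (4),
$$|1-\bar y(\omega)|\le\hat y(0)\le e^{-1/(2I)}.\tag{16}$$
Also $\alpha(u)\le2\max\{u^{1/2},u^{-1/2}\}$ and $|u\alpha'(u)|\le\alpha(u)$, and $\alpha\to1$ pointwise. The same holds for $\beta$.

*Case 1: $A(t)<\zeta$.* We estimate one inner product in both coordinate systems. Put $z=m_1(x)$. Keeping only $k=1$ and the surplus checks,
$$M^4\langle\bar x,\bar y\rangle\ge\gamma_1b_0(z^2-z^{N+1})\ge c\sqrt\zeta.$$
On the other hand, (2), (4) and (16) give
$$M^4\langle\bar x^+,\bar y\rangle\le\int(1+4\omega^2)\,dw\cdot\frac1I\sum_{i\ge1}\big(A(t)\alpha(i/I)+a_0\big)e^{-i/(2I)}\le C\zeta.$$
The two left sides differ by at most $1/M$, which is a contradiction.

*Case 2: $A(t)\ge\zeta$.* Then $|t|,|\tau|\le\Lambda/2$, so $I,J\in[M^{3/2},M^{5/2}]$. For any fixed $c>0$, uniformly in $z\in[c,e^{3\Lambda}]$,
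$$\frac1I\sum_{i=M}^{M^3}\alpha(i/I)(1-z/I)^i=\tilde\alpha(z)+O(M^{-1/4}).\tag{17}$$
Indeed, the omitted ranges lie in $u<M^{-1/2}$ and $u>M^{1/2}$, and contribute $O(M^{-1/4})$. Replacing the power by $e^{-iz/I}$ costs $O(z^2/I)$. The Riemann sum error is $O(I^{-1/2})$. The same estimate holds for $\beta$ and $J$.

Use (17) for $|\omega|\le\Lambda$. For $|\omega|>\Lambda$, both sides are bounded by (16), and this range has $w$-measure $O(e^{-\pi\Lambda})$. The sum with coefficient $a_0$ contributes $O(a_0/\zeta)$, and $J\|x-x^+\|\le M^{-5/2}$. Therefore
$$\big\|X-\hat\mu\,\tilde\alpha(Y(\cdot))\big\|=O(\zeta).\tag{18}$$
By compactness we may assume $Y\to Y_\infty\in\mathcal Y_1$. Then $X\to X_\infty=\hat\mu/Y_\infty(\cdot)$, and $X_\infty[1]>0$ by Lemma 1. Since $X[1]\le X[k]\le kX[1]$, we have $c\le X[k]\le Ck$.

Put $r=b_0/A(t)$. For $k\le e^{2\Lambda}$, the check equation in (2), estimate (17) and a geometric sum give
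$$Y[k]=h\tilde\beta(X[k])+r/X[k]+O(M^{-1/4}).$$
The case $k=1$ shows that $r$ is bounded. For $k>e^{2\Lambda}$ all three main terms are bounded, and this range has $\gamma$-measure $O(e^{-2\Lambda})$. Therefore
$$\big\|Y-h\tilde\beta(X[\cdot])-r/X[\cdot]\big\|=O(\zeta).\tag{19}$$

We may assume $r\to r_\infty$. Then $X_\infty[k]Y_\infty[k]=h+r_\infty$ for all $k$. Computing $\langle X_\infty,Y_\infty\rangle$ in the $\omega$-coordinates gives $h$, so $r_\infty=0$. By Theorem 2, $(X_\infty,Y_\infty)=(X_*,Y_*)$.

Now take $(X^\circ,Y^\circ)$ from Lemma 5 at the same $\tau$. Subtracting (11) from (18) and (19) gives
$$X-X^\circ=-\mathcal V^\circ(Y-Y^\circ)+O(\zeta),\qquad Y-Y^\circ=-\mathcal C^\circ(X-X^\circ)+r/X[\cdot]+O(\zeta).$$
Here $\mathcal V^\circ$ multiplies by the divided difference of $-\hat\mu(\omega)\tilde\alpha$ between $Y(\omega)$ and $Y^\circ(\omega)$. Likewise, $\mathcal C^\circ$ multiplies by the divided difference of $-h\tilde\beta$ between $X[k]$ and $X^\circ[k]$.

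The first multiplier is uniformly bounded and converges in measure, so $\mathcal V^\circ\to\mathcal V$ strongly. The second converges for each $k$ and is at most $C\min\{X[k],X^\circ[k]\}^{-3/2}$. Recall that $X[k]$ is nondecreasing in $k$, that $X^\circ[k]=X_*[k]+o(1)$ uniformly, and that $X_*[k]\to\infty$. So $\mathcal C^\circ\to\mathcal C$ in operator norm. Since $\mathcal C$ is compact and all four operators are self-adjoint, $\mathcal C^\circ\mathcal V^\circ\to K$ in operator norm. Also $1/X[\cdot]\to Y_*/h$ in $\mathcal H$.

By (3), the map $(u,r)\mapsto u-Ku-rY_*/h$ is an isomorphism from $\{u\in\mathcal H:u[1]=0\}\times\mathbb R$ onto $\mathcal H$. Nearby maps therefore have uniformly bounded inverses. The vector $u=Y-Y^\circ$ has $u[1]=0$ and satisfies
$$u-\mathcal C^\circ\mathcal V^\circ u-r/X[\cdot]=O(\zeta).$$
Hence $r=O(\zeta)$. But $r\ge b_0=(1+o(1))\sqrt\zeta$, a contradiction. □

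### E. Proofs of Theorem 1 and the Corollary

*Proof of Theorem 1.* By Proposition 1(2) and 1(4),
$$\|x_\ell-x_{\ell+1}\|^2\le\sum_k\gamma_k\big(m_k(x_{\ell+1})-m_k(x_\ell)\big)=H(x_\ell)-H(x_{\ell+1}).$$
So Lemma 6 gives some $\ell_0\le M^{10}$ with $m_1(x_{\ell_0})>1-1/N$. Then $m_1(y_{\ell_0})\ge(1-1/N)^N\ge\frac14$, and so $\hat y_{\ell_0}(0)\le\frac78$. From that point on, Proposition 1 gives
$$\hat y_{\ell+1}(0)\le N\hat y_\ell(0)^M\le\hat y_\ell(0)^2.$$
Hence $P(\ell_0+j+1)\le(7/8)^{M2^j}\le2^{-2^j}$ for all $j\ge0$.

Take $D=M^{11}$. All degrees lie in $[3,D]$, and $\ln D=O(\Lambda^{24})$. By (15), the gap to capacity is at most $\varepsilon$ when $\Lambda=C\ln(1/\varepsilon)$ with $C$ large enough. □

*Proof of Corollary 1.* Only the lower bound remains. Consider a successful ensemble with $R\ge1-h-\varepsilon$ and maximum degree $D$. Let $\Gamma$ be the generating function of the degree of a uniformly chosen check, so that $\rho=\Gamma'/\Gamma'(1)$. Put $m=m_1(\mu)\in(0,1)$.

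We recall Gallager's argument. Given the LLR magnitudes, the channel's error pattern has entropy $h$ per bit. BP recovers all but an arbitrarily small fraction of this pattern from the syndrome and the magnitudes. A syndrome bit of degree $j$ has conditional entropy $H(\mu^{\boxplus j})\le1-\gamma_1m^j$. By Fano's inequality,
$$h\le(1-R)\big(1-\gamma_1\Gamma(m)\big),$$
and so $\Gamma(m)=O(\varepsilon)$.

Fix $s\in(0,1)$, and put $z_0=m^{1-s/2}$ and $z_1=m^{1-s}$. By convexity and Jensen's inequality,
$$\rho(z_0)\le\frac{\Gamma(z_1)}{z_1-z_0}\le\frac{\Gamma(m)^{1-s}}{z_1-z_0}=O_s(\varepsilon^{1-s}).$$
Next, $m_1$ is subadditive under $\circledast$, because
$$m_1(\Delta_\theta\circledast\Delta_\phi)=\frac{\theta^2+\phi^2-2\theta^2\phi^2}{1-\theta^2\phi^2}\le\theta^2+\phi^2.$$
Thus $m_1(x_{\ell+1})\le m+D\rho(m_1(x_\ell))$. If $D\rho(z_0)\le z_0-m$, then $m_1(x_\ell)\le z_0<1$ for every $\ell$, which contradicts success. Hence $D\ge c_s\varepsilon^{-1+s}$ for every $s\in(0,1)$. □

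## IV. Toward Polynomial Degrees

We have not optimized the exponent $24$, and the construction is not intended for practical blocklengths. The constant $C_\mu$ comes from compactness arguments and is not explicit. The proof gives no uniformity as $\mu$ approaches an erasure channel: there $(he_1,e_1)$ is a critical profile at which $K$ is the identity, so the spectral gap disappears.

Corollary 1 leaves open whether $D(\varepsilon)$ is polynomial. Our degrees satisfy $\ln D\asymp\Lambda/\eta$, so this approach would need Lemma 5 with $\eta$ independent of $\Lambda$. That would seem to require a single norm in which the recursion is analytic and its linearization is invertible.
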